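# On the Accumulation of Adam's Implicit Anti-Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis has shown that full-batch Adam with momentum parameters $\rho>\beta$ anti-penalizes the one-norm of the loss gradient. That result covers $O(1/h)$ steps of size $h$, during which the responsible term moves the parameters by only $O(h)$. We ask whether the effect can accumulate and carry Adam to a different minimizer, and we prove that the answer depends on the order of the data. For two mini-batches with smooth losses, Adam drifts along the manifold of minimizers at a rate given by an explicit integral over the power spectrum of the batch order. The known coefficient is the value of the integrand at frequency zero. With $\varepsilon=0$, every balanced order lowers sharpness if $\rho\le\beta$, while for $\rho>\beta$ some orders lower it and others raise it. We also prove that full-batch Adam on a single squared residual, with $\varepsilon=0$ and $3/4\le\beta\le\rho$, can only drift toward flatter minimizers, however irregular its oscillations are.

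## 1 Introduction

A finite step size $h$ changes the trajectory of an optimizer by $O(h)$ over a fixed stretch of continuous time. This change can still decide the outcome of training. When the minimizers form a manifold, nothing opposes motion along it, and a term of size $h^2$ per step can add up over $h^{-2}$ steps. For gradient descent and its mini-batch and heavy-ball versions, this term penalizes the squared two-norm of the gradient (Barrett & Dherin, 2021; Smith et al., 2021; Ghosh et al., 2023).

Cattaneo, Klusowski and Shigida (2024), henceforth CKS, found that Adam is different. After an initial transient, its full-batch iterates follow

$$
\dot\theta_j=-\frac{\partial_jE+\frac h2\Big\{\frac{1+\beta}{1-\beta}-\frac{1+\rho}{1-\rho}+\frac{1+\rho}{1-\rho}\cdot\frac{\varepsilon}{(\partial_jE)^2+\varepsilon}\Big\}\,\partial_j\|\nabla E\|_{1,\varepsilon}}{\sqrt{(\partial_jE)^2+\varepsilon}},
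\tag{1}
$$

where $\|v\|_{1,\varepsilon}=\sum_j\sqrt{v_j^2+\varepsilon}$. For small $\varepsilon$, the gradient one-norm is therefore penalized with weight $h\chi_0$, where

$$
\chi_0=\frac12\Big\{\frac{1+\beta}{1-\beta}-\frac{1+\rho}{1-\rho}\Big\}.
$$

This weight is negative in the usual case $\rho>\beta$. CKS suggest that such *anti-regularization* helps explain why Adam finds sharp minima.

Their theorem does not say whether the effect accumulates, and there is a reason to doubt that it does. Along the sign flow, as long as no partial derivative vanishes, $\partial_j\|\nabla E\|_1=-\frac{d}{dt}\partial_jE$. The correction to the velocity is then $\pm h\chi_0\frac d{dt}\log|\partial_jE|$ to leading order. This is a total derivative, so a single descent collects only a boundary term.

We determine what happens after the descent, with $\beta$ and $\rho$ held fixed. Our contributions are the following.

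- **A limiting flow for every balanced order.** Theorem 3.3 describes $T/h^2$ steps of Adam on two mini-batches. It allows any $\varepsilon\ge0$ and a manifold of minimizers of any codimension. The coefficient of the flow is obtained from the braces in (1) by replacing $\frac{1+\rho}{1-\rho}$ with a Poisson kernel and averaging over the spectrum of the order.

- **A sharp criterion for accumulation.** For $\varepsilon=0$, some balanced order makes Adam ascend the sharpness if and only if $\rho>\beta$. In that case $\chi_0$ is the infimum of the coefficient over all balanced orders (Corollary 3.4). At the default $(\beta,\rho)=(0.9,0.999)$, long shuffled epochs lower sharpness, but using each draw twice in a row raises it.

- **Reversal in the full-batch case.** On a single squared residual, the oscillations that Adam generates by itself lower sharpness for all $3/4\le\beta\le\rho<1$ (Theorem 3.5). Here $\chi_0\le0$, so the long-run direction is not the one suggested by (1). No assumption of periodicity or ergodicity is made.

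### 1.1 Related Work

**Backward error analysis.** Cattaneo & Shigida (2025) extend the method of CKS to general algorithms with memory. Cattaneo & Shigida (2026) average Adam's correction over uniformly random permutations, to second order in the gradient noise, and predict a reversal as the batch size changes. These approximations hold for $O(1/h)$ steps. We work at a minimizer, where the noise is the whole gradient, and we vary the order while keeping the batches fixed.

**Motion along minimizers.** Li, Wang & Arora (2022), building on Katzenberger (1991), describe $h^{-2}$ steps of SGD by projecting onto the manifold of minimizers. We borrow this idea and combine it with classical averaging (Sanders et al., 2007). The closest results for Adam are those of Li, Wen & Lyu (2025), for $1-\rho\asymp h^2$, and Zhang et al. (2026), for $1-\rho\asymp h^a$ with $1\le a<2$. Under label noise and $a>1$, they show that Adam reduces $\operatorname{tr}(\operatorname{Diag}(\nabla^2E)^{1/2})$. At $a=1$, Zhang et al. find an additional drift from third-order terms. Both works assume independent samples and $\rho\to1$, so neither sees the order of the data or the threshold $\rho=\beta$.

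**Order of the data.** Choi et al. (2019) reuse batches to speed up training. Orvieto et al. (2022) show that anticorrelated perturbations steer gradient descent toward flat regions. Sweeney (2026) studies the local effect of swapping two blocks of data in an optimizer with memory. To our knowledge, the dependence of Adam's long-run drift on the order has not been computed before.

**Full-batch oscillations.** Ma et al. (2022) document the oscillations and spikes of Adam. Arora et al. (2022) prove sharpness reduction for normalized gradient descent. Central flows (Cohen et al., 2025) and rod flows (Regis & Chewi, 2026) model the oscillations of adaptive methods through averaging approximations, and central flows predict a reduction of curvature. Fong & Yang (2026) analyze Adam rigorously on rank-one quadratics, where the sharpness is constant. Our variable $z_i$ in Appendix D is their normalized momentum coordinate, and they also control the stable phase with a Lyapunov function. Theorem 3.5 determines the direction of the drift on a curved valley for the discrete algorithm itself.

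### 1.2 Notation

The loss used at step $n$ is $E_n$, and $\theta\in\mathbb R^p$. Products and quotients of vectors are taken coordinatewise, and "smooth" means $C^\infty$. For a sequence $(y_k)$, put

$$
\mathsf M_n[y]=\frac{1-\beta}{1-\beta^{n+1}}\sum_{k=0}^n\beta^{n-k}y_k,\qquad
\mathsf V_n[y]=\frac{1-\rho}{1-\rho^{n+1}}\sum_{k=0}^n\rho^{n-k}y_k .
$$

**Definition 1.1.** Let $\beta\in[0,1)$, $\rho\in(0,1)$ and $\varepsilon\ge0$. *Adam* (Kingma & Ba, 2015) is the iteration

$$
\theta_{n+1}=\theta_n-h\,\frac{\mathsf M_n[g]}{\sqrt{\mathsf V_n[g^2]+\varepsilon}},\qquad g_k=\nabla E_k(\theta_k).
$$

As in CKS, $\varepsilon$ is inside the square root. We denote the Poisson kernel by

$$
P_\rho(\omega)=\sum_{d\in\mathbb Z}\rho^{|d|}e^{id\omega}=\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}.
$$

It decreases strictly on $[0,\pi]$, from $\frac{1+\rho}{1-\rho}$ to $\frac{1-\rho}{1+\rho}$.

## 2 The Role of the Batch Order: an Informal Summary

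Split the data into two mini-batches. Their losses can be written as $E+F$ and $E-F$, where $E$ is the full loss. An order is a sequence of signs $\zeta_n$, and $E_n=E+\zeta_nF$.

At a minimizer of $E$, the mini-batch gradients are $\pm\nabla F$, so both have the norm

$$
R=\|\nabla F\|_{1,\varepsilon}.
$$

For $\varepsilon=0$, this is the first-order $\ell_\infty$-sharpness of the mini-batch losses, the measure that CKS use to interpret (1).

Let $\mu$ be the power spectrum of $(\zeta_n)$. Along the minimizers, Adam acts on $R$ in coordinate $j$ with the coefficient

$$
\chi_j=\frac12\int\frac{(1-\beta)^2}{|1-\beta e^{i\omega}|^2}\Big\{\frac{1+\beta}{1-\beta}-P_\rho(\omega)+P_\rho(\omega)\,\frac{\varepsilon}{(\partial_jF)^2+\varepsilon}\Big\}\,\mu(d\omega).
\tag{2}
$$

At $\omega=0$, the integrand has exactly the form of the braces in (1). There are two extreme cases.

- If $\varepsilon$ is **large**, the terms containing $\rho$ cancel. The coefficient is positive for every order.
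- If $\varepsilon$ is **small**, frequency $\omega$ contributes with the sign of $\frac{1+\beta}{1-\beta}-P_\rho(\omega)$. Anti-regularization comes only from low frequencies, and only when $\rho>\beta$.

**Table 1.** Long-run change of $R$ for $\varepsilon=0$.

| | fast switching | slow switching |
|---|---|---|
| $\rho\le\beta$ | decreases | decreases |
| $\rho>\beta$ | decreases | **increases** |

**Example 2.1 (two noisy copies of the labels).** Let $f(\theta)\in\mathbb R^N$ be the outputs of a smooth network whose Jacobian $J$ has rank $N$. Let the two losses be $\frac12\|f-y\pm\xi\|^2$. The minimizers of $E$ are the interpolators $f=y$, and $R=\|J^\top\xi\|_{1,\varepsilon}$. For $\varepsilon=0$ and standard Gaussian $\xi$, the mean of $R$ at an interpolator is $\sqrt{2/\pi}\operatorname{tr}(\operatorname{Diag}(\nabla^2E)^{1/2})$, the sharpness of Li, Wen & Lyu (2025) up to a constant.

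## 3 Main Results

### 3.1 Two Mini-Batches

**Assumption 3.1.** The functions $E$ and $F$ are smooth. The set $\Gamma$ is a connected embedded submanifold of local minimizers of $E$, and $\ker\nabla^2E(\theta)=T_\theta\Gamma$ on $\Gamma$. If $\varepsilon=0$, no partial derivative of $F$ vanishes on $\Gamma$.

**Definition 3.2.** An order is *balanced* if $\zeta_n=Z_{n+1}-Z_n$ for a bounded sequence $(Z_n)$ with the following property. For all fixed $k,l\ge0$, the averages over $n\le i<n+L$ of

$$
Z_i,\qquad Z_iZ_{i+k}Z_{i+l},\qquad \zeta_i\zeta_{i+k}
$$

converge to $0$, $0$ and a number $\gamma_k$ as $L\to\infty$, uniformly over $0\le n\le L^5$. The *spectrum* of the order is the symmetric probability measure $\mu$ on $[-\pi,\pi]$ with $\gamma_k=\int\cos(k\omega)\,\mu(d\omega)$, which exists by Herglotz's theorem.

Runs of equal signs in a balanced order have bounded length, so $\gamma_1<1$. We use two families of examples.

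- A *block order* takes $K$ steps on each batch in turn. It is balanced because $Z_{n+K}=-Z_n$ when $Z_0=-\zeta_0K/2$.
- *Shuffled epochs* are independent uniform arrangements of $B$ plus signs and $B$ minus signs. They are almost surely balanced, by sign symmetry, Hoeffding's inequality and the Borel–Cantelli lemma. This remains true if each draw is used twice in a row.

Define

$$
Q_j=\sqrt{(\partial_jF)^2+\varepsilon},\qquad \phi=\frac{\nabla F}{Q},\qquad
\kappa=(1-\beta)(1-\rho)\sum_{k,l\ge0}\beta^k\rho^l\gamma_{|k-l|}.
$$

Since $\gamma_1<1$, we have $\kappa<1$. Hence $\Lambda=\operatorname{diag}((1-\kappa\phi_j^2)/Q_j)$ is positive definite. For $\theta\in\Gamma$, let $\Pi(\theta)$ be the projection onto $T_\theta\Gamma$ along the range of $\Lambda\nabla^2E$.

**Theorem 3.3.** *Let Assumption 3.1 hold, and let the order be balanced. Let $\Theta:[0,T]\to\Gamma$ solve*

$$
\dot\Theta=-\Pi(\Theta)\,W(\Theta),\qquad W_j=\chi_j\,\frac{\partial_jR}{Q_j},
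\tag{3}
$$

*with $\chi_j$ given by (2). Then Adam started at $\theta_0=\Theta(0)$ satisfies*

$$
\lim_{h\to0}\ \max_{0\le n\le T/h^2}\|\theta_n-\Theta(nh^2)\|=0 .
$$

For $\varepsilon=0$, all $\chi_j$ equal one constant $\chi$, and (3) becomes

$$
\dot\Theta=-\chi\operatorname{grad}R(\Theta).
$$

Here the gradient is taken on $\Gamma$ in the metric $\sum_j|\partial_jF|\,d\theta_j^2$. Thus the order changes the speed and the direction of travel, but not the curve.

**Corollary 3.4.** *Let $\varepsilon=0$.*

*(a) If $\rho\le\beta$, then $\chi>0$ for every balanced order.*

*(b) If $\rho>\beta$, the infimum of $\chi$ over balanced orders is $\chi_0<0$. Block orders approach it as $K\to\infty$. They have $\chi>0$ whenever $K<\pi/\omega_*$, where $\omega_*\in(0,\pi)$ is given by*

$$
\sin^2\frac{\omega_*}{2}=\frac{(1-\rho)(\rho-\beta)}{2\rho(1+\beta)}.
$$

*(c) For shuffled epochs, as $B\to\infty$,*

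$$
\chi\to\frac{\beta(1-\rho)}{(1+\beta)(1-\rho\beta)}.
$$

*If each draw is used twice in a row, then instead*

$$
\chi\to\beta-\frac{\rho(1-\beta^2)}{2(1-\rho\beta)},
$$

*which is negative exactly when $\rho>2\beta/(1+\beta^2)$.*

At $(\beta,\rho)=(0.9,0.999)$, the two limits in (c) are about $0.0047$ and $-0.041$. Block orders have $\chi>0$ for all $K\le307$, while $\chi\to-990$ as $K\to\infty$.

*Derivation sketch.* The proof is in Appendix B. To leading order, Adam moves by $-hb_n\phi$, where $b_n=\mathsf M_n[\zeta]$. This back-and-forth motion changes $\nabla F$ in the direction $\nabla^2F\,\phi=\nabla R$. The numerator of Adam responds through $\sum_{d\ge1}\beta^db_{n-d}^2$, and the denominator through $\sum_{d\ge1}\rho^db_nb_{n-d}$. These are the terms $L^{(n)}$ and $P^{(n)}$ of CKS. The first is a sum of squares. The second is a correlation, which is large only if the iterates keep moving in one direction. Their time averages give (2).

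### 3.2 Full Batch

With a single batch and $\varepsilon=0$, Adam produces its own oscillations. Their amplitude varies and they may be irregular, so there is no given spectrum to average over.

Let $r$ be smooth on an open convex set $\Omega$, with no partial derivative vanishing. Put

$$
s=\operatorname{sign}\nabla r,\qquad R=\|\nabla r\|_1,\qquad \Gamma=\{r=0\}.
$$

For $E=r^2/2$, the sharpness $\max_{\|a\|_\infty\le1}a^\top\nabla^2E\,a$ equals $R^2$ on $\Gamma$. We take $\operatorname{grad}$ on $\Gamma$ in the metric $\sum_j|\partial_jr|\,d\theta_j^2$.

We allow tiny perturbations of the label:

$$
E_n=\tfrac12(r+\xi_n)^2,\qquad |\xi_n|\le h^2(n+1)^{-2}.
$$

Full-batch Adam is the case $\xi_n\equiv0$.

**Theorem 3.5.** *Let $3/4\le\beta\le\rho<1$ and $\varepsilon=0$. Suppose that $\theta_0\in\Omega\setminus\Gamma$ and that the line $\theta_0+\mathbb Rs$ meets $\Gamma$ at $\theta_*$. Let $\Theta$ solve $\dot\Theta=-\operatorname{grad}R(\Theta)$ with $\Theta(0)=\theta_*$, on an open interval containing $[0,T]$.*

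*There are $c,C>0$ such that, for all small $h$ and all admissible $(\xi_n)$, there are an index $n_0\le C/h$ and times $\tau_n$ with $\tau_{n_0}=0$ that have the following properties. Let $n_1\le\infty$ be the first index with $\tau_n\ge T$.*

*(a) For all finite $n_0\le k\le n\le n_1$, we have $\|\theta_n-\Theta(\tau_n)\|\le Ch$ and*

$$
c\sum_{i=k}^{n-1}E_i(\theta_i)-Ch^2\ \le\ \tau_n-\tau_k\ \le\ C\sum_{i=k}^{n-1}E_i(\theta_i)+Ch^2 .
$$

*In particular, $R(\theta_n)\le R(\theta_k)+Ch$.*

*(b) If $n_1=\infty$, then $E_n(\theta_n)\to0$ geometrically.*

*(c) Fix $\ell\ge2$, and let $\xi_n=\pm h^\ell(n+1)^{-2}$ with independent fair signs. Then $n_1\le C_\ell h^{-2}\log(1/h)$ with probability at least $1-h$.*

So Adam descends the sharpness on a clock comparable to its cumulative training loss. It can stop only by converging to zero loss. By (c), a random perturbation of any polynomially small size prevents this with high probability.

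## 4 Illustration: the Bilinear Model

CKS plot trajectories for $r=2\theta_1\theta_2-3/2$ started at $(2.8,3.5)$. On the positive branch of $\Gamma$, put $\delta=\theta_1-\theta_2$. Then $R^2=4(\delta^2+3)$, and the flattest point is $\delta=0$. The projection $\Pi$ is along $(1,1)$, so it preserves $\delta$. The flow $\dot\Theta=-\chi\operatorname{grad}R$ reads

$$
\dot\delta=-\chi\Big(\frac1{\theta_2}-\frac1{\theta_1}\Big)=-\frac43\chi\,\delta .
$$

For full-batch Adam in the range of Theorem 3.5, we get $\delta_n=-0.7e^{-4\tau_n/3}+O(h)$. The displacement seen by CKS during the descent is of order $h$. The later motion is of order one and heads for the flattest point, even when $\rho>\beta$.

With two batches $\frac12(r\pm\xi)^2$, where $\xi\neq0$ is fixed, Theorem 3.3 gives $\delta_n=\delta_0e^{-4\chi nh^2/3}+o(1)$. If $\delta_0\neq0$ and $\chi<0$, the imbalance and the sharpness grow exponentially in $nh^2$.

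The order can also change the learned predictor. Take the weights $(\theta_1^2,\theta_2^2)$, the teacher $(1,0)$, and one input $(1,1)$ with labels $1\pm\xi$. Start on the arc $\theta_1^2+\theta_2^2=1$ with $\theta_1>\theta_2>0$. The flow is $\dot\delta=2\chi\delta/(1-\delta^2)$. If $\chi>0$, the weights approach the teacher. If $\chi<0$, they approach $(1/2,1/2)$.

## 5 Limitations and Future Directions

Theorem 3.3 uses two mini-batches because their gradients then have equal magnitudes at every minimizer. With three gradients such as $2,-1,-1$, even sign descent has a nonzero mean step there. The leading term of the dynamics is then already biased, as in Reddi et al. (2018). Independent sampling is not balanced and is not covered.

Both theorems take $h\to0$ with everything else fixed. The admissible step sizes shrink as $\rho\to1$ or as the blocks grow. We have run no experiments and make no claim about the size of the effect in large networks.

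Theorem 3.5 is limited to one residual, $\varepsilon=0$ and $\beta\ge3/4$. We do not prove that alternative (b) has Lebesgue measure zero among initial points when $\xi_n\equiv0$.

## Appendix A. Overview

Appendices B and C prove Theorem 3.3 and Corollary 3.4. Appendix D studies a scalar recursion, and Appendix E deduces Theorem 3.5 from it.

The positive constants $c$ and $C$ may change from line to line and never depend on $h$ or on the step number. In each theorem we fix a compact neighborhood $\mathcal K$ of the limiting path and argue up to the first exit from $\mathcal K$. The final estimates show that no exit occurs. Smooth functions are cut off outside a slightly larger set, so Taylor's formula applies between any two points of $\mathcal K$.

## Appendix B. Proof of Theorem 3.3

### B.1 Averages Along the Order

Put $b_n=\mathsf M_n[\zeta]$. The sequence $\mathsf M_{n+1}[Z]-\mathsf M_n[Z]-b_n$ decays geometrically. Hence there is a bounded sequence $(t_n)$ such that

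$$
t_{n+1}=t_n-b_n
$$

and $t_n+\mathsf M_n[Z]$ decays geometrically.

Let $L=\lceil h^{-1/2}\rceil$. We write $\langle\cdot\rangle$ for the limit, as $h\to0$, of averages over $L$ consecutive indices, uniformly over starting indices $n\le T/h^2\le L^5$. Put

$$
B_d=\int\cos(d\omega)\frac{(1-\beta)^2}{|1-\beta e^{i\omega}|^2}\,\mu(d\omega).
$$

**Lemma B.1.** *We have $\langle b\,\mathsf V[\zeta]\rangle=\kappa$ and $\langle\mathsf M[t]\rangle=\langle b\,\mathsf V[\zeta t]\rangle=0$. Moreover,*

$$
\langle\mathsf M[\zeta t]\rangle=\frac12\cdot\frac{1+\beta}{1-\beta}B_0,\qquad
\langle b\,\mathsf V[t]\rangle=\frac12B_0+\sum_{d\ge1}\rho^dB_d .
$$

*Consequently, $\langle\mathsf M[\zeta t]\rangle-\phi_j^2\langle b\,\mathsf V[t]\rangle=\chi_j$.*

*Proof.* All the filters have geometric weights, so we may truncate them and apply Definition 3.2 term by term. This gives $\langle b\,\mathsf V[\zeta]\rangle=\kappa$ and $\langle b_nb_{n-d}\rangle=B_d$.

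Up to terms that vanish as $n\to\infty$, the sequences $\mathsf M[t]$ and $b\,\mathsf V[\zeta t]$ are homogeneous in $Z$ of degrees one and three. Their averages therefore vanish.

Next substitute $t_k=t_n+\sum_{l=k}^{n-1}b_l$ and exchange the sums. Up to terms that vanish as $n\to\infty$,

$$
\mathsf M_n[\zeta t]=b_nt_n+\sum_{d=1}^n\beta^db_{n-d}^2,\qquad
b_n\mathsf V_n[t]=b_nt_n+\sum_{d=1}^n\rho^db_nb_{n-d}.
$$

Finally, $2b_nt_n=b_n^2+t_n^2-t_{n+1}^2$, so $\langle bt\rangle=B_0/2$. The last assertion follows from the series for $P_\rho$ and from $1-\phi_j^2=\varepsilon/Q_j^2$. ∎

### B.2 Removing the Oscillation

Subtract a constant so that $E=0$ on $\Gamma$. Choose $\mathcal K$ around $\Theta([0,T])$ so small that, on $\mathcal K$,

$$
(\partial_jE\pm\partial_jF)^2+\varepsilon\ge c,\qquad Q_j\ge c,\qquad
E\asymp\|\nabla E\|^2\asymp\operatorname{dist}(\cdot,\Gamma)^2 .
$$

The last relation follows from Assumption 3.1. The steps of Adam in $\mathcal K$ have length $O(h)$.

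For small $h$, the contraction principle defines $\bar\theta_n$ by

$$
\theta_n=\bar\theta_n+ht_n\phi(\bar\theta_n).
$$

Put $\nu_n=h+\|\nabla E(\bar\theta_n)\|$.

**Lemma B.2.** *With all functions evaluated at $\bar\theta_n$,*

$$
\begin{aligned}
\bar\theta_{n+1}-\bar\theta_n=-\frac hQ\Big[&\big(1-\phi^2b_n\mathsf V_n[\zeta]\big)\nabla E
+h\big(\mathsf M_n[t]-\phi^2b_n\mathsf V_n[\zeta t]\big)(\nabla^2E\,\phi)\\
&+h\big(\mathsf M_n[\zeta t]-\phi^2b_n\mathsf V_n[t]\big)\nabla R\Big]+O(h\nu_n^2).
\end{aligned}
$$

*Proof.* Write $g_k=\zeta_k\nabla F(\bar\theta_n)+\delta_k$ for $k\le n$. Then $\|\delta_k\|\le C\nu_n(1+n-k)$. Since $\zeta_k^2=1$,

$$
\mathsf V_n[g^2]+\varepsilon=Q^2+2\nabla F\,\mathsf V_n[\zeta\delta]+O(\nu_n^2).
$$

Adam's direction $U_n=(\theta_n-\theta_{n+1})/h$ therefore satisfies

$$
U_n=b_n\phi+\frac{\mathsf M_n[\delta]-\phi^2b_n\mathsf V_n[\zeta\delta]}{Q}+O(\nu_n^2).
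\tag{4}
$$

The definitions of $\bar\theta_n$ and $t_n$ give

$$
\bar\theta_{n+1}-\bar\theta_n+ht_{n+1}\big(\phi(\bar\theta_{n+1})-\phi(\bar\theta_n)\big)=-h\big(U_n-b_n\phi(\bar\theta_n)\big).
\tag{5}
$$

By (4) and (5), $\|\bar\theta_{k+1}-\bar\theta_k\|\le Ch\nu_k$ at every step. Also $\nu_k\le C\nu_n(1+n-k)$. Thus

$$
\theta_k=\bar\theta_n+ht_k\phi(\bar\theta_n)+O\big(h\nu_n(1+n-k)^2\big).
$$

Taylor's formula and the identity $\nabla^2F\,\phi=\nabla R$ now yield

$$
\delta_k=\nabla E+ht_k\nabla^2E\,\phi+h\zeta_kt_k\nabla R+O\big(h\nu_n(1+n-k)^2\big).
$$

Insert this into (4) and then into (5). The term containing $t_{n+1}$ in (5) is $O(h^2\nu_n)$, which is $O(h\nu_n^2)$. ∎

### B.3 Passing to the Limit

During $L$ steps, $\bar\theta$ moves by $O(hL\nu_n)=o(\nu_n)$. We may therefore freeze the functions in Lemma B.2 and average their coefficients with Lemma B.1. This gives

$$
\bar\theta_{n+L}-\bar\theta_n=-hL\big[\Lambda\nabla E+hW+O(\nu_n^2)+o(\nu_n)\big].
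\tag{6}
$$

While $\nu_n$ is below a small fixed constant, Taylor's formula and Young's inequality give

$$
E(\bar\theta_{n+L})\le E(\bar\theta_n)-hL\big(c\|\nabla E(\bar\theta_n)\|^2-Ch^2\big).
$$

Since $E(\bar\theta_0)=O(h^2)$ and $E\asymp\|\nabla E\|^2$, induction gives $E(\bar\theta_n)=O(h^2)$. Hence $\nu_n$ and $\operatorname{dist}(\bar\theta_n,\Gamma)$ are $O(h)$, and the error inside the brackets in (6) is $o(h)$.

The ranges of $\Lambda\nabla^2E$ form a smooth bundle complementary to $T\Gamma$. The tubular neighborhood theorem gives a smooth retraction $\Phi$ onto $\Gamma$ with $d\Phi=\Pi$ on $\Gamma$. Put $\vartheta_n=\Phi(\bar\theta_n)$. Then $d\Phi(\bar\theta_n)=\Pi(\vartheta_n)+O(h)$, and

$$
(\Lambda\nabla E)(\bar\theta_n)=(\Lambda\nabla^2E)(\vartheta_n)(\bar\theta_n-\vartheta_n)+O(h^2).
$$

The first term on the right is annihilated by $\Pi(\vartheta_n)$. Applying $\Phi$ to (6) therefore gives

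$$
\vartheta_{n+L}-\vartheta_n=-h^2L\big[\Pi(\vartheta_n)W(\vartheta_n)+o(1)\big].
$$

This is a consistent Euler scheme for (3) with step $h^2L\to0$. Grönwall's inequality and $\|\theta_n-\vartheta_n\|=O(h)$ complete the proof. ∎

## Appendix C. Proof of Corollary 3.4

(a) For $\omega\ne0$, we have $P_\rho(\omega)<\frac{1+\rho}{1-\rho}\le\frac{1+\beta}{1-\beta}$. Since $\gamma_1<1$, the measure $\mu$ is not concentrated at zero. So (2) is positive.

(b) The braces in (2) are at least $2\chi_0$, which is negative, and the factor before them lies in $(0,1]$. Hence $\chi\ge\chi_0$.

For a block order, $\gamma_k=1-2k/K$ when $k\le K$. So $\mu$ converges weakly to the unit mass at zero as $K\to\infty$, and $\chi\to\chi_0$.

Since $\gamma_K=-1$, the spectrum of a block order is carried by the odd multiples of $\pi/K$. The equation $P_\rho(\omega)=\frac{1+\beta}{1-\beta}$ has the solutions $\pm\omega_*$, and the braces are positive for $|\omega|>\omega_*$.

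(c) By Lemma B.1 and the Fourier series of $P_\beta$,

$$
\chi=\frac{\beta}{1-\beta}B_0-\sum_{d\ge1}\rho^dB_d,\qquad
B_d=\frac{1-\beta}{1+\beta}\sum_{k\in\mathbb Z}\beta^{|d-k|}\gamma_{|k|}.
$$

For shuffled epochs, $|\gamma_k|\le1/(2B-1)$ when $k\ge1$. Therefore $B_d\to\frac{1-\beta}{1+\beta}\beta^d$.

If each draw is used twice, then $\gamma_1\to1/2$ and $\gamma_k\to0$ for $k\ge2$. Therefore $B_0\to1-\beta$ and $B_d\to\frac12(1-\beta^2)\beta^{d-1}$ for $d\ge1$. Summing the geometric series gives both formulas. ∎

## Appendix D. The Scalar Recursion

From now on, $3/4\le\beta\le\rho<1$. For a real sequence $(x_n)$ with $x_0\neq0$, define

$$
m_n=\sum_{k\le n}\beta^{n-k}x_k,\qquad v_n=\sigma_n^2=\sum_{k\le n}\rho^{n-k}x_k^2,\qquad u_n=\frac{m_n}{\sigma_n},\qquad w_n=\frac{x_n^2}{v_n},
$$

$$
y_n=\frac1{v_n}\sum_{k\le n}\rho^{n-k}x_k^3,\qquad
\alpha_n=\frac1{\sigma_n}\sum_{k\le n}\beta^{n-k}x_k^2-u_ny_n .
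$$

The number $\alpha_n$ will be the instantaneous coefficient of the drift. With $\lambda=(\beta^2/\rho)^{1/4}<1$, put

$$
A_n=(n+1)^{-2}+\sum_{k\le n}\lambda^{n-k}|u_k| .
$$

We have $\beta^{n-k}\sigma_k/\sigma_n\le\lambda^{2(n-k)}$ and $|x_k|\le\sigma_k$, so $u_n$ and $A_n$ are bounded. The identity $x_k=m_k-\beta m_{k-1}$, with $u_{-1}=0$, also gives

$$
\sqrt{w_k}\le|u_k|+|u_{k-1}|,\qquad
\sum_{k\le n}(1+n-k)^2\,\frac{\beta^{n-k}|x_k|}{\sigma_n}\le CA_n .
\tag{7}
$$

**Lemma D.1.** *For every $M_0$ there are $\delta,\sigma_-,c,C>0$, depending only on $\beta,\rho,M_0$, with the following property. Suppose that $\sigma_{n_0},|y_{n_0}|\le M_0$ and*

$$
x_{i+1}=x_i-u_i+e_i,\qquad |e_i|\le\delta A_i\qquad(n_0\le i<n).
$$

*Then the following hold, where $I$ is any interval in $[n_0,n]$.*

*(a) $\sigma_i\le C$ on $[n_0,n]$, and $|x_i|\le7/6$ on $[n_0+C,n]$.*

*(b) If $n_0<i<n$ and $\sigma_{i+1}\le\sigma_-$, then $v_i\le\sqrt\rho\,v_{i-1}$.*

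*(c) $\sum_IA_i\le C(1+\sum_Ix_i^2)$.*

*(d) $\sum_I\alpha_i\ge c\sum_Ix_i^2-C$.*

*Proof.* We choose $\delta$ last. Note that $e_i=O(\delta)$ and $|x_{i+1}-x_i|\le C$.

**Step 1: leaving the region $\sigma\le1/2$.** Let $n_0<i<n$ and $\sigma_i\le1/2$. Put $a=\beta\sigma_{i-1}/\sigma_i$, so that $0\le a\le\sqrt\rho$. From $u_i=x_i/\sigma_i+au_{i-1}$ we get

$$
x_{i+1}=(1+a-1/\sigma_i)\,x_i-a\,x_{i-1}+O(\delta).
$$

Since $x_i^2+\rho x_{i-1}^2\le\sigma_i^2$, the Cauchy–Schwarz inequality gives

$$
x_{i+1}^2\le\big(1-(1+a)\sigma_i\big)^2+\sigma_i^2+O(\delta)\le(1-\sigma_i)^2+\sigma_i^2+O(\delta).
$$

Therefore

$$
v_{i+1}\le1-2\sigma_i+3\sigma_i^2+O(\delta)\le1+O(\delta).
\tag{8}
$$

**Step 2: an energy identity.** An *excursion* is a maximal interval in $[n_0+2,n-1]$ on which $\sigma_i>1/2$. Put

$$
z_i=m_i+m_{i+1},\qquad d_i=2(1+\beta)\sigma_i-1,\qquad H_i=x_{i+1}^2+\frac{z_i^2}{d_i}.
$$

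On an excursion, $d_i\ge\beta(4\sigma_i-1)\ge\beta$. We have $z_i+\beta z_{i-1}=2(1+\beta)m_i+x_{i+1}-x_i$ and $m_i=\sigma_i(x_i-x_{i+1}+e_i)$. Hence

$$
z_i-\beta z_{i-1}=x_i+x_{i+1},\qquad
\frac{z_i+\beta z_{i-1}}{d_i}=x_i-x_{i+1}+O(\delta).
\tag{9}
$$

Multiplying these two equations gives

$$
H_i=x_i^2+\frac{\beta^2z_{i-1}^2}{d_i}+O\big(\delta(1+|x_i|)\big).
\tag{10}
$$

From $d_{i-1}+1\le(d_i+1)/\sqrt\rho$ and $d_i\ge\beta$, we obtain $\beta^2d_{i-1}/d_i\le1-c_1$, where $c_1=(1+\beta)(1-\beta/\sqrt\rho)>0$. Thus, if $i-1$ and $i$ lie in the same excursion,

$$
H_i\le H_{i-1}-c_1\frac{z_{i-1}^2}{d_{i-1}}+C\delta(1+H_{i-1}).
\tag{11}
$$

**Step 3: the initial energy.** Suppose an excursion begins at $k>n_0+2$. Then $\sigma_{k-1}\le1/2$, and (8) gives $\sigma_k\le1+O(\delta)$. With $a=(1+\beta)\sigma_{k-1}\in[0,1]$,

$$
z_{k-1}=x_k+(1+\beta)m_{k-1}=(1-a)x_k+a\,x_{k-1}+O(\delta).
$$

Both $x_k^2$ and $x_{k-1}^2$ are at most $v_k/\rho$. Since $\beta\le\rho$, this gives $\beta^2z_{k-1}^2\le\beta v_k+O(\delta)$. By (10),

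$$
H_k\le\frac{4\sigma_k^3}{4\sigma_k-1}+O(\delta)\le\frac43+O(\delta),
\tag{12}
$$

because $4\sigma^3/(4\sigma-1)$ increases for $\sigma\ge1/2$. If an excursion begins at $k=n_0+2$, then $H_k$ and $\sigma_k$ are bounded in terms of $\beta,\rho,M_0$.

**Step 4: proof of (a).** Fix an integer $L_0$, and take $\delta$ small in terms of $L_0$. Consider the first $L_0$ steps of an excursion, or all of it if it is shorter. The constants in this step do not depend on $L_0$.

By (11), $H_i$ exceeds its initial value by at most one. So $x_i$, $\sigma_i$ and $d_i$ are bounded. Summing (11) gives $\sum z_i^2\le C$. Adding the two equations in (9) then gives $\sum x_i^2\le C$, and hence $\sum v_i\le C$.

Since $v_i>1/4$ on an excursion, there are at most $4C$ such steps. Choosing $L_0>4C$ shows that every excursion is shorter than $L_0$.

After the possible first excursion, (8), (11) and (12) give $x_i^2\le4/3+O(L_0\delta)$. This is at most $49/36$ for small $\delta$. The earlier values of $x_i$ are bounded, so $\sigma_i$ is bounded throughout.

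**Step 5: proof of (b) and (c).** The recursion gives

$$
|u_i|\le|x_i|+|x_{i+1}|+\delta A_i\le C\sigma_{i+1}+\delta A_i .
\tag{13}
$$

By (7), $\sqrt{w_i}\le C\sigma_{i+1}+C\delta$. If $\sigma_-$ and $\delta$ are small, then $\sigma_{i+1}\le\sigma_-$ implies $w_i\le1-\sqrt\rho$. Since $v_i=\rho v_{i-1}/(1-w_i)$, this proves (b).

If instead $\sigma_{i+1}>\sigma_-$, then $\sigma_i\le Cv_{i+1}$. In both cases $\sigma_i\le\rho^{1/4}\sigma_{i-1}+Cv_{i+1}$. Summing, and using (a) for the end terms, we get

$$
\sum_I\sigma_i\le C\Big(1+\sum_Iv_i\Big)\le C\Big(1+\sum_Ix_i^2\Big).
$$

By (13),

$$
\sum_IA_i\le C\Big(1+\sum_I|u_i|\Big)\le C\Big(1+\sum_I\sigma_i\Big)+C\delta\sum_IA_i.
$$

Absorbing the last term proves (c).

**Step 6: proof of (d).** We have $y_i-y_{i-1}=w_ia_i$, where $a_i=x_i-y_{i-1}$. In particular, $y_i$ is bounded. Completing the square gives

$$
x_i(y_i-y_{i-1})+\tfrac12(y_i^2-y_{i-1}^2)=2w_ix_ia_i-w_i\big(1-\tfrac{w_i}2\big)a_i^2\le2w_ix_i^2 .
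$$

Substitute $u_i=x_i-x_{i+1}+e_i$ and sum by parts to obtain

$$
\sum_Iu_iy_i\le2\sum_Iw_ix_i^2+C+C\delta\sum_IA_i .
\tag{14}
$$

The first terms in the definition of $\alpha_i$ sum to at least $\sum_kx_k^2S_k$, where $k$ and $k+6$ lie in $I$ and

$$
S_k=\sum_{d=0}^6\frac{\beta^d}{\sigma_{k+d}}.
$$

For $k\ge n_0+C$, part (a) gives

$$
w_kv_{k+d}\le\sum_{l=0}^dx_{k+l}^2\le(d+1)(7/6)^2 .
$$

Since $\beta\ge3/4$,

$$
S_k\ge\frac67\sqrt{w_k}\sum_{d=0}^6\frac{(3/4)^d}{\sqrt{d+1}}\ge\frac67\cdot2.37\,\sqrt{w_k}\ge2.03\,w_k .
$$

Thus $S_k-2w_k\ge S_k/100\ge1/(100\sigma_k)\ge c$. The omitted indices contribute $O(1)$. Combine this with (14), and use (c) to absorb the term containing $\delta$. ∎

## Appendix E. Proof of Theorem 3.5

### E.1 Reduction to the Scalar Recursion

The derivative of $r$ in the direction $s$ is $R>0$, and $\Omega$ is convex. So on the open set $\Omega\cap(\Gamma+\mathbb Rs)$ we can write uniquely and smoothly

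$$
\theta=\Phi(\theta)+t(\theta)s,\qquad \Phi(\theta)\in\Gamma,\qquad r=t\psi,\qquad \psi>0 .
$$

The differential $d\Phi(\theta)$ is the projection onto $T_{\Phi(\theta)}\Gamma$ along $s$. On $\Gamma$, it maps $\nabla R/|\nabla r|$ to $\operatorname{grad}R$. Let $\mathcal K$ be a compact neighborhood, inside this open set, of the union of the segment $[\theta_0,\theta_*]$ and $\Theta([0,T])$.

Define

$$
\eta=\frac{h(1-\beta)}{\sqrt{1-\rho}},\qquad
\eta_n=\eta\,\frac{\sqrt{1-\rho^{n+1}}}{1-\beta^{n+1}},\qquad
x_n=\frac{r(\theta_n)+\xi_n}{\eta\,\psi(\theta_n)},\qquad G_j=\psi\,|\partial_jr| .
$$

Then $\eta_n\asymp h$, $E_n(\theta_n)\asymp h^2x_n^2$, and $x_n=t(\theta_n)/\eta+O(h(n+1)^{-2})$. Since $g_{k,j}=\eta x_ks_jG_j(\theta_k)$, Adam's update is exactly

$$
\theta_{n+1,j}-\theta_{n,j}=-\eta_ns_j\,\frac{\sum_k\beta^{n-k}x_kJ_k}{\big(\sum_k\rho^{n-k}x_k^2J_k^2\big)^{1/2}},\qquad J_k=\frac{G_j(\theta_k)}{G_j(\theta_n)}.
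\tag{15}
$$

The $J_k$ are bounded above and below by positive constants. By (7), $\|\theta_{n+1}-\theta_n\|\le ChA_n$. Hence $|x_{n+1}-x_n|\le C_1$ for a constant $C_1$.

**Lemma E.1.** *Suppose that $\theta_0,\dots,\theta_n\in\mathcal K$ and*

$$
\sum_{l=k}^{i-1}A_l\le M\Big(1+\sum_{l=k+1}^iw_l\Big)\qquad\text{for all }k<i\le n .
\tag{16}
$$

*Then, with constants depending on $M$, we have $|\alpha_n|\le CA_n$ and*

$$
x_{n+1}=x_n-\frac{\eta_n}{\eta}u_n+O(hA_n),
\tag{17}
$$

$$
\Phi(\theta_{n+1})-\Phi(\theta_n)=-\eta_n\eta\,\alpha_n\,d\Phi(\theta_n)\frac{\nabla R}{|\nabla r|}(\theta_n)+O(h^3A_n).
\tag{18}
$$

*Proof.* Put $\Delta_k=\sum_{l=k}^{n-1}A_l$ and $\pi_k=\rho^{n-k}x_k^2/v_n$. The $\pi_k$ sum to one, and (16) gives

$$
\sum_{k\le l}\pi_k=\prod_{i=l+1}^n(1-w_i)\le e^{1-\Delta_l/M}.
$$

Since $\Delta_k$ is nonincreasing in $k$, it has an exponential tail under the weights $\pi_k$. Thus $\sum_k\pi_k(\Delta_k+\Delta_k^2)\le C$.

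Let $a_k=\beta^{n-k}x_k/\sigma_n-u_n\pi_k$. By (7) and $\Delta_k\le C(n-k)$,

$$
\sum_ka_k=0,\qquad \sum_ka_kx_k=\alpha_n,\qquad \sum_k|a_k|(\Delta_k+\Delta_k^2)\le CA_n .
\tag{19}
$$

We have $|J_k-1|\le Ch\Delta_k$. So the fraction in (15) equals

$$
u_n+\sum_ka_k(J_k-1)+O(h^2A_n).
\tag{20}
$$

In particular, $\theta_{n+1}-\theta_n=-\eta_nu_ns+O(h^2A_n)$. Applying $t$ gives (17).

The same two estimates hold at all earlier steps. Summing them gives $|x_k-x_n|\le C\Delta_k$ and $\theta_k-\theta_n=\eta(x_k-x_n)s+O(h^2\Delta_k)$. Therefore

$$
J_k-1=\eta(x_k-x_n)\,s^\top\nabla\log G_j(\theta_n)+O\big(h^2(\Delta_k+\Delta_k^2)\big).
$$

By (19), $|\alpha_n|\le CA_n$, and (20) equals $u_n+\eta\alpha_ns^\top\nabla\log G_j+O(h^2A_n)$. The symmetry of $\nabla^2r$ gives

$$
s_j\,s^\top\nabla\log G_j=\frac{\partial_jR}{|\partial_jr|}+s_j\,s^\top\nabla\log\psi .
$$

The last term forms a vector parallel to $s$, and $\Phi$ is invariant under translation along $s$. This proves (18). ∎

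### E.2 The Descent

Changing the signs of $r$ and $\xi_n$ if needed, assume $r(\theta_0)>0$. Then $x_0\asymp1/h$. Let $n_0$ be the first index with $x_n<2C_1$.

For $k\le i\le n_0$, we have $x_i\ge C_1$ and $0<x_k\le x_i(1+i-k)$. Thus $v_i\le Cx_i^2$, so $w_i\ge c$ and $u_i\ge x_i/\sigma_i\ge c$. In particular, (16) holds up to $n_0$.

By (17), $x_i$ decreases by at least a positive constant at each step. Hence $n_0\asymp1/h$. By (18), $\Phi(\theta_i)=\theta_*+O(h)$ for $i\le n_0$, so the iterates stay in $\mathcal K$. Finally, $\sigma_{n_0}$ and $|y_{n_0}|$ are bounded by a constant $M_0$ independent of $h$.

### E.3 The Drift

Take $\delta$ from Lemma D.1. We show by induction that the hypothesis of that lemma holds at every later step.

Suppose it holds for $n_0\le i<n$. Part (a) of the lemma gives $x_l^2\le Cw_l$. Together with part (c) and Section E.2, this gives (16) with a constant $M$ independent of $h$ and $n$. Since $\eta_n/\eta=1+O(h)$ for $n\ge n_0$, equation (17) gives $|e_n|\le ChA_n$. This is at most $\delta A_n$ for small $h$, which closes the induction.

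**Proof of (a).** Define

$$
\tau_n=\eta^2\sum_{i=n_0}^{n-1}\alpha_i .
$$

The lower bound on $\tau_n-\tau_k$ is Lemma D.1(d). The upper bound follows from $|\alpha_i|\le CA_i$ and Lemma D.1(c). For $n\le n_1$, these bounds give $-Ch^2\le\tau_n\le T+Ch^2$ and

$$
h^2\sum_{i=n_0}^{n-1}A_i\le C.
\tag{21}
$$

Since $x_n$ is bounded, $\theta_n-\Phi(\theta_n)=O(h)$. So (18) becomes

$$
\Phi(\theta_{n+1})=\Phi(\theta_n)-\eta^2\alpha_n\operatorname{grad}R(\Phi(\theta_n))+O(h^3A_n).
$$

The points $\Theta(\tau_n)$ satisfy the same recursion with error $O(h^4A_n)$. Grönwall's inequality and (21) give $\|\Phi(\theta_n)-\Theta(\tau_n)\|\le Ch$. In particular, the iterates remain in $\mathcal K$. The last assertion of (a) follows because $R\circ\Theta$ is nonincreasing.

**Proof of (b).** If $n_1=\infty$, the lower bound in (a) gives $\sum x_i^2<\infty$. Hence $\sigma_i\to0$. By Lemma D.1(b), eventually $v_i\le\sqrt\rho\,v_{i-1}$. Since $E_i(\theta_i)\le Ch^2v_i$, the loss decays geometrically.

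**Proof of (c).** Given the past, $|r(\theta_i)+\xi_i|\ge|\xi_i|$ with probability at least $1/2$. Let $N=\lceil C_\ell\log(1/h)\rceil$ with $C_\ell$ large. By a union bound, with probability at least $1-h$ this inequality holds at least once in every $N$ consecutive indices below $h^{-3}$. Work on this event. At such an index, $|x_i|\ge ch^{\ell+5}$.

Suppose $\sigma_i\le\sigma_-$ on $2N+2$ consecutive indices in $(n_0,\min(n_1,h^{-3})]$. Lemma D.1(b) would then give $|x_i|\le C\rho^{N/4}<ch^{\ell+5}$ on $N$ consecutive indices, which is impossible.

So each such block contributes at least $\sigma_-^2$ to $\sum v_i$. For $n\le\min(n_1,h^{-3})$, it follows that

$$
\sum_{i=n_0}^{n-1}x_i^2\ge c\,\frac{n-n_0}{N}-C .
$$

By (a), $\tau_n$ reaches $T$ within $O(Nh^{-2})$ steps. ∎
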